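# Ill-Conditioned Sparse Precision Matrix Estimation for Elliptical Data: Faster Rates and a Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the precision matrix of a $d$-dimensional elliptical distribution with bounded fourth moments and variances bounded away from zero. The columns of the inverse correlation matrix have $\ell_q$ sparsity $s$ and $\ell_1$ norm at most $M$. The error bounds of Zhao and Liu (2013) for this problem are governed by $M^2\eta$, where $\eta=\sqrt{\log d/n}$. For $\min(n,d)\gtrsim\log(nd)$, we give a tuning free, polynomial time estimator that replaces $M^2\eta$ by an explicit level $t_*\lesssim M^{3/2}\eta$, with no added eigenvalue condition.

When $s(M\eta)^{1-q}\le c_0\sqrt M$, the level is $M\eta$. The rates are then minimax optimal, provided $d\ge n^2$ and both $M$ and $s/M^q$ exceed a constant. In the opposite regime, our max norm and operator norm rates are optimal among statistical query algorithms with polynomially many queries, up to factors $n^\epsilon$ in sample size and error. This lower bound assumes $n^\epsilon\le M\le n^{3/10}$ and $n^C\le d\le\exp(n^{1/C})$ for a large constant $C$. Under exact sparsity, the two regimes meet at $n\asymp s^2M\log d$.

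## 1 Introduction

Suppose we observe $n$ independent copies of an elliptical random vector $X\in\mathbb R^d$ with covariance matrix $\Sigma$, and wish to estimate $\Omega=\Sigma^{-1}$. Let $\Gamma$ be the inverse correlation matrix. We assume that each column satisfies $\sum_k|\Gamma_{kj}|^q\le s$ for some $q\in[0,1)$, and $\sum_k|\Gamma_{kj}|\le M$. Nearly collinear variables make $M$ large, so the dependence of the error on $M$ matters.

Building on CLIME (Cai et al., 2011), Zhao and Liu (2013) introduce the tuning free estimator EPIC. Write $\eta=\sqrt{\log d/n}$. Under a fourth moment condition, their Theorem 4.2 gives, for $p=1,2$,

$$\|\widehat\Omega-\Omega\|_{\max}\lesssim t,\qquad \|\widehat\Omega-\Omega\|_p\lesssim s\,t^{1-q},\qquad \tfrac1d\|\widehat\Omega-\Omega\|_{\rm F}^2\lesssim s\,t^{2-q},\qquad\text{with } t=M^2\eta. \tag{1.1}$$

The sharper rates in the literature require additional conditions. Cai et al. (2016) obtain $t=M\eta$ for light-tailed data with a bounded condition number. Avella-Medina et al. (2018) extend their method to four moments under further conditions on $\Sigma$. Sun and Zhang (2013), Zhao and Liu (2014), Ren et al. (2015), Barber and Kolar (2018) and Lu and Feng (2025) all keep $\|\Gamma\|_2$ bounded, which excludes near collinearity.

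For ill-conditioned Gaussian models, exhaustive search still recovers the graph (Misra et al., 2020), and efficient algorithms exist for special subclasses (Kelner et al., 2020). Known hardness results concern sparse-output regression (Zhang et al., 2014) and the preconditioned Lasso (Kelner et al., 2021). Closest to our lower bound, Kelner et al. (2024) use a negative spike to give low-degree evidence that efficient learning needs about $s^2$ samples.

These results leave three questions about the class in (1.1): (1) Can an efficient, tuning free method improve on $M^2$ over the whole class? (2) When can it reach the minimax rate? (3) What limits efficient methods elsewhere? We address them with a method named ICE (Instrumented Calibrated Estimator).

For the first question, assume the conditions of Zhao and Liu (2013) and $\min(n,d)\gtrsim\log(nd)$. Then ICE satisfies (1.1) with $t$ replaced by

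$$t_*=\max\Big\{M\eta,\ \min\big\{(s\sqrt M\eta/c_0)^{1/q},\ M^{3/2}\eta/c_0\big\}\Big\}. \tag{1.2}$$

Here $c_0\in(0,1)$ is a small universal constant. For $q=0$, we read $x^{1/q}$ as $0$ if $x\le1$ and as $\infty$ otherwise.

For the second, ICE is minimax optimal whenever $t_*=M\eta$, provided $d\ge n^2$ and both $M$ and $s/M^q$ exceed a constant. We have $t_*=M\eta$ eventually along every sequence for which the spectral bound in (1.1) tends to zero.

For the third, suppose $t_*>M\eta$, $n^\epsilon\le M\le n^{3/10}$ and $n^C\le d\le\exp(n^{1/C})$. We show that both terms of the minimum in (1.2) are necessary for efficient statistical query algorithms, in the max and operator norms, up to factors $n^\epsilon$. For $q=0$, this places the barrier at $s^2M$ samples.

## 2 Background

For a matrix $A$, we write $A_{*j}$ for its $j$th column and $\|A\|_1=\max_j\|A_{*j}\|_1$. The spectral, Frobenius and entrywise maximum norms are $\|A\|_2$, $\|A\|_{\rm F}$ and $\|A\|_{\max}$. For $A\succ0$, let $\|v\|_A^2=v^TAv$. On $\mathbb R^N$, let $\langle x,y\rangle_N=x^Ty/N$, with norm $\|x\|_N$. We use $0^0=0$. Constants $c,C$ may change between occurrences.

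**Definition 2.1** (Fang et al., 1990). *$X$ is elliptical with mean $\mu$ and covariance $\Sigma\succ0$ if $X\overset d=\mu+\xi\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere, and $\xi\ge0$ is a continuous variable, independent of $U$, with $\mathbb E\xi^2=d$.*

Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$ hold the standard deviations, so that $\Gamma=\Theta\Omega\Theta$.

**Definition 2.2** (Feldman et al., 2017). *Given a query $f:\mathbb R^d\to[0,1]$ with $\mathbb Ef(X)=\pi$, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$. A statistical query (SQ) algorithm sees the distribution only through adaptively chosen queries.*

The parameter $n$ plays the role of the sample size, and the number of queries plays the role of the running time.

## 3 Method

ICE has three stages: (1) rescale the observations to remove their heavy tails; (2) solve one calibrated regression per column; (3) normalize and assemble the columns.

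First form the differences $y_i=(x_{2i}-x_{2i-1})/\sqrt2$ of the observations. Divide them into three groups of size $N=\lfloor n/6\rfloor$.

### 3.1 Standard Deviation and Radius Estimation

Split group $g$ into $\lceil48\log d\rceil$ equal blocks, discarding any remainder. Let $\widehat V_g(v)$ be the median of the block averages of $(v^Ty_i)^2$. Set $\widehat\theta_j^2=\widehat V_1(e_j)$ and $\widehat\Theta=\mathrm{diag}(\widehat\theta_j)$.

Fix two disjoint sets of coordinates, each of size $r=\min\{\lfloor d/2\rfloor,\lfloor N/16\rfloor\}$. For each such set $J$, find an invertible $A\in\mathbb R^{r\times r}$ with

$$\frac rN\sum_{i\in\text{group }1}\frac{Ay_{iJ}\,y_{iJ}^TA^T}{\|Ay_{iJ}\|_2^2}\preceq2I. \tag{3.1}$$

This relaxes the estimating equation of Tyler (1987). For points in general position, the left side can be made equal to $I$ (Forster, 2002). A solution of (3.1) can be found in randomized polynomial time (Diakonikolas et al., 2023, Theorem 1.5).

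Let $W\in\mathbb R^{N\times d}$ have rows $\omega\,\widehat\Theta^{-1}y_i/\|Ay_{iJ}\|_2$ for $i$ in group 2. Choose the scalar $\omega>0$ so that $\|W_{*j_0}\|_N=1$, where $j_0=\min J$.

### 3.2 Instrumented Calibrated Regression

To estimate column $j$, use the matrix $W$ built from a set $J$ that does not contain $j$. Put $\lambda=30\sqrt{\log d/N}$. For each $k\ne j$, compute the instrument

$$h_k=\operatorname*{argmin}_{h\in\mathbb R^N}\ \|h\|_N^2+\lambda^{-2}\max_{l\ne j}\big(\langle h,W_{*l}\rangle_N-I_{kl}\big)^2. \tag{3.2}$$

With $\mathcal H=\{W_{*k},h_k:k\ne j\}$, solve the second order cone program

$$(\widehat u,\widehat\tau)\in\operatorname*{argmin}_{v,\tau}\ \tau+8\lambda\|v\|_1\quad\text{s.t.}\quad v_j=1,\quad\|Wv\|_N\le\tau,\quad|\langle h,Wv\rangle_N|\le\lambda\tau\|h\|_N\ \ \forall h\in\mathcal H. \tag{3.3}$$

**Remark 3.1.** *Calibration through $\tau$ comes from Belloni et al. (2011) and Gautier and Tsybakov (2011). Scaling the constraints by the residual standard deviation, as Cai et al. (2016) also do, is the source of the exponent $3/2$. Instruments like (3.2) appear in Zhang and Zhang (2014) and Javanmard and Montanari (2014). Using them as constraints in an $\ell_1$ program is an idea of Juditsky and Nemirovski (2011).*

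### 3.3 Precision Matrix Estimation

Set $\widehat\Gamma_{*j}=\widehat u/\widehat V_3(\widehat\Theta^{-1}\widehat u)$. As in Cai et al. (2011), let $\widetilde\Gamma_{kj}=\widetilde\Gamma_{jk}$ be whichever of $\widehat\Gamma_{kj}$ and $\widehat\Gamma_{jk}$ is smaller in magnitude. The ICE estimator is

$$\widehat\Omega=\widehat\Theta^{-1}\widetilde\Gamma\widehat\Theta^{-1}.$$

It uses no knowledge of $q$, $s$, $M$ or the moments of $X$.

## 4 Statistical Properties

We work with the class of Zhao and Liu (2013),

$$\mathcal U_q(s,M)=\Big\{\Gamma=\Gamma^T\succ0:\ \max_j\sum_k|\Gamma_{kj}|^q\le s,\ \|\Gamma\|_1\le M\Big\},\qquad q\in[0,1).$$

Since $\|v\|_1^q\le\sum_k|v_k|^q$, we may and do assume $M^q\le s$. For constants $\theta_{\min},\theta_{\max},K>0$, the conditions are:

(A.1) $\Gamma\in\mathcal U_q(s,M)$;

(A.2) $\theta_{\min}\le\theta_j\le\theta_{\max}$ for all $j$;

(A.3) $\max_j\mathbb EX_j^4\le K$;

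(A.4) $\min(n,d)\ge C_0\log(nd)$, where $C_0$ is large enough in terms of these constants.

The first three are assumed by Zhao and Liu (2013). In their setting $d/n\to\infty$, (A.4) only asks that $n\gtrsim\log d$.

Define

$$a=M\eta,\qquad b=\sqrt M\eta,\qquad\rho(t)=\min\{st^{-q},M/t\}.$$

The function $\rho(t)$ bounds the number of entries of size $t$ in a column. The level (1.2) is the smallest $t\ge a$ with $b\rho(t)\le c_0$.

The first stage reduces the problem to a Gaussian one with bounded row weights.

**Lemma 4.1.** *Let $X$ be elliptical and assume (A.2)–(A.4).*

*(i) For fixed $v\ne0$, $|\widehat V_g(v)/\|v\|_\Sigma^2-1|\le C\eta$ with probability at least $1-d^{-6}$.*

*(ii) On an enlarged probability space, $W=\mathrm{diag}(\gamma)G$. Given group 1, the rows of $G$ are independent $N(0,\widehat\Theta^{-1}\Sigma\widehat\Theta^{-1})$ vectors. The vector $\gamma$ depends only on group 1 and the columns of $G$ in $J$. It lies in $[1/2,2]^N$ with probability at least $1-Cd^{-5}$.*

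Our main upper bound follows.

**Theorem 4.2.** *Let $X$ be elliptical and assume (A.1)–(A.4). With probability at least $1-d^{-3}$, ICE satisfies, for $p=1,2$,*

$$\|\widehat\Omega-\Omega\|_{\max}\le Ct_*,\qquad\|\widehat\Omega-\Omega\|_p\le Ct_*\rho(t_*),\qquad\tfrac1d\|\widehat\Omega-\Omega\|_{\rm F}^2\le Ct_*^2\rho(t_*). \tag{4.1}$$

*The constant $C$ depends only on $\theta_{\min},\theta_{\max},K$. On the same event, every entry with $|\Omega_{kj}|>Ct_*$ is selected with the correct sign.*

**Remark 4.3.** *Since $\rho(t)\le st^{-q}$, the theorem improves each bound in (1.1), as well as the signal strength needed for selection. Up to constants:*

| | Max norm | Spectral norm | $\frac1d\Vert\cdot\Vert_{\rm F}^2$ |
|---|---|---|---|
| EPIC | $M^2\eta$ | $s(M^2\eta)^{1-q}$ | $s(M^2\eta)^{2-q}$ |
| ICE, all $s$ and $M$ | $M^{3/2}\eta$ | $s(M^{3/2}\eta)^{1-q}$ | $s(M^{3/2}\eta)^{2-q}$ |
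| ICE, $s(M\eta)^{1-q}\le c_0\sqrt M$ | $M\eta$ | $s(M\eta)^{1-q}$ | $s(M\eta)^{2-q}$ |

To state lower bounds, let $\mathcal G(q,s,M)$ be the set of centered Gaussian laws with $\Gamma\in\mathcal U_q(s,M)$ and $1/2\le\theta_j\le2$. These laws satisfy (A.1)–(A.3).

**Proposition 4.4.** *Let $d\ge n^2$, $n\ge C\log d$, $M\ge C$ and $s\ge CM^q$. For any estimator and $p=1,2$, each of the events*

$$\|\widehat\Omega-\Omega\|_{\max}\ge ca,\qquad\|\widehat\Omega-\Omega\|_p\ge ca\rho(a),\qquad\tfrac1d\|\widehat\Omega-\Omega\|_{\rm F}^2\ge ca^2\rho(a)$$

*has probability at least $1/12$ under some law in $\mathcal G(q,s,M)$. The constants are universal.*

Under these conditions ICE is minimax optimal when $t_*=a$. The proof adapts the construction of Cai et al. (2016), in which $M$ is a scale factor, to bounded variances.

## 5 Computational Properties

We now turn to the regime $t_*>a$. The hard instances come from sparse sums of unit vectors with heavy cancellation.

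**Lemma 5.1.** *For every $\zeta>0$ and $\nu'\ge1$ there are an integer $T$ and a constant $C$ with the following property. Let $d\ge n^C$, and let $L\le\log n$ be a positive multiple of $T$. Then there are at most $d^{1/20}$ unit vectors $\phi_y$, in dimension at most $d^{1/20}$, and a random coefficient vector $z$, such that $R(z)=\sum_yz_y\phi_y$ satisfies:*

*(i) $z$ has exactly $2^L$ nonzero entries, all with magnitude in $[n^{-\zeta},n^\zeta]$;*

*(ii) $\|R(z)\|_2^2\ge n^{-\zeta}(4/e)^L$;*

*(iii) for an independent copy $z'$, with probability at least $1-d^{-\nu'}$,*

$$|\langle R(z),R(z')\rangle|\le n^\zeta(4/e^2)^L\qquad\text{and}\qquad\sum_y|z_yz_y'|\le n^\zeta.$$

Two sums of $2^L$ orthonormal vectors that share one term have correlation $2^{-L}$. The lemma achieves about $e^{-L}$ with the same number of terms. The gain $(e/2)^L$ becomes the factor $\sqrt M$ in the condition $b\rho(t)\le c_0$.

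**Theorem 5.2.** *(i) Let $n\ge C\log d$. Given $(q,s,M)$, an SQ algorithm attains (4.1) over $\mathcal G(q,s,M)$ with $O(nd^2\log(ndM))$ queries to $\mathrm{VSTAT}(n)$.*

*(ii) Fix $q\in[0,1)$, $\epsilon\in(0,1/10)$ and $\nu\ge1$. There is $C=C(q,\epsilon,\nu)$ such that the following holds whenever*

$$n\ge C,\qquad n^C\le d\le\exp(n^{1/C}),\qquad n^\epsilon\le M\le n^{3/10},\qquad t_*>a.$$

*Take any randomized SQ algorithm making at most $d^\nu$ queries to $\mathrm{VSTAT}(n^{1-\epsilon})$. For $p=1,2$, each of the events*

$$\|\widehat\Omega-\Omega\|_{\max}\ge t_*/2,\qquad\|\widehat\Omega-\Omega\|_p\ge n^{-\epsilon}t_*\rho(t_*)$$

*has probability at least $1/3$ for some law in $\mathcal G(q,s,M)$ and some valid oracle.*

**Remark 5.3.** *Let $q=0$. Once $n\ge s^2M\log d/c_0^2$, ICE has spectral error $O(sM\eta)=O(\sqrt M)$. Below this sample size, and within the range of part (ii), the SQ error is at least $n^{-\epsilon}M$, nearly that of the zero matrix. The obstruction is computational: under (A.1)–(A.4), best subset regression attains $O(sM\eta)$ as soon as $n\gtrsim s^2\log d$ (Appendix B).*

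**Remark 5.4.** *The cap $n^{3/10}$ lies above every $M$ for which the max norm bound in (1.1) vanishes, since that requires $M=o(n^{1/4})$. In the regime $t_*>a$, we do not prove optimality for larger $M$, for the Frobenius norm, or against algorithms outside the SQ model.*

## Appendix

We use two published facts about Gaussian matrices.

**(G1)** (Davidson and Szarek, 2001.) For an $N\times r$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt N+\sqrt r+x$ and $\sigma_{\min}\ge\sqrt N-\sqrt r-x$ fails with probability at most $e^{-x^2/2}$.

**(G2)** (Raskutti et al., 2010.) Let $G\in\mathbb R^{N\times d}$ have independent $N(0,S)$ rows. With probability at least $1-Ce^{-cN}$, for all $v$,

$$\|Gv\|_N\ge\tfrac14\|v\|_S-9\max_k\sqrt{S_{kk}\log d/N}\,\|v\|_1.$$

### A Proof of Lemma 4.1

The vector $\Sigma^{-1/2}y_i$ is rotation invariant and almost surely nonzero.

(i) By invariance, all linear forms $v^Ty_i$ have the same kurtosis, which is at most $4K/\theta_{\min}^4$. By Chebyshev's inequality, a block average has relative error above $C\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-48\log d/8}=d^{-6}$.

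(ii) Replace the length of $\Sigma^{-1/2}y_i$ by an independent $\chi_d$ variable. This writes $y_i$ as a positive multiple of a vector $g_i\sim N(0,\Sigma)$. The multiples cancel in (3.1) and in $W$. So we take the rows of $G$ to be $\widehat\Theta^{-1}g_i$, and $\gamma_i=\omega/\|Ag_{iJ}\|_2$. It remains to bound $\gamma$.

Let $f_i=\Sigma_{JJ}^{-1/2}g_{iJ}$. Let $\bar A$ be the multiple of $A\Sigma_{JJ}^{1/2}$ with $\|\bar A\|_{\rm F}^2=r$. Group 1 has at most $e^{0.06N}$ subsets $\mathcal I$ of size at least $0.99N$. Apply (G1) with $x=\sqrt N/2$ and a union bound. With probability $1-Ce^{-cN}$,

$$\sum_{\text{group }1}f_if_i^T\preceq4N\,I,\qquad\sum_{i\in\mathcal I}f_if_i^T\succeq\frac N{25}I\quad\text{for all such }\mathcal I.$$

The first bound gives $\sum\|\bar Af_i\|_2^2\le4Nr$. Hence $\mathcal I=\{i:\|\bar Af_i\|_2^2\le400r\}$ has at least $0.99N$ elements. Keeping only these terms in (3.1) gives $10^{-4}\bar A\bar A^T\preceq2I$.

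Thus $\bar A$ has bounded spectral norm, and it is independent of group 2. By Gaussian concentration, $\|\bar Af_i\|_2^2/r\in[0.9,1.1]$ throughout group 2, except with probability $2Ne^{-cr}\le d^{-6}$. So the $\gamma_i^2$ are within a factor $11/9$ of one another.

Part (i) and a $\chi^2$ bound give $\|G_{*j_0}\|_N^2\in[1/2,2]$. Since $\|W_{*j_0}\|_N=1$, we get $\gamma_i^2\in[9/22,22/9]$. ∎

### B Proof of Theorem 4.2

Put $S=\widehat\Theta^{-1}\Sigma\widehat\Theta^{-1}$ and $\Gamma'=S^{-1}$. By Lemma 4.1(i), we may assume $S_{kk}\in[0.9,1.1]$ for all $k$. Then $\Gamma'\in\mathcal U_q(2s,2M)$, so

$$\|v\|_2^2\le2M\|v\|_S^2,\qquad\sum_k\min\{t,|\Gamma'_{kj}|\}\le2t\rho(t)\quad(t>0). \tag{B.1}$$

Since $\widehat\Omega-\Omega=\widehat\Theta^{-1}(\widetilde\Gamma-\Gamma')\widehat\Theta^{-1}$, it suffices to bound $\widetilde\Gamma-\Gamma'$.

Fix $j$. Let $\sigma^2=1/\Gamma'_{jj}\ge1/(2M)$ and $u=\sigma^2\Gamma'_{*j}$, so that $u_j=1$ and $Su=\sigma^2e_j$. Write

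$$\tau_0=\|Wu\|_N,\qquad\delta=\widehat u-u,\qquad\Delta=\|\delta\|_1.$$

Note that $\delta_j=0$. The constants in Steps 1 and 2 are universal.

**Step 1: the good event.** The vector $Gu\sim N(0,\sigma^2I)$ is independent of the columns of $G$ other than $j$. Because $j\notin J$, those columns and group 1 determine $\gamma$ and $\mathcal H$. Conditionally on them, $\langle h,Wu\rangle_N$ is a centered Gaussian with variance at most $4\sigma^2\|h\|_N^2/N$. With high probability, therefore,

$$\sigma/4\le\tau_0\le4\sigma,\qquad\max_k\|W_{*k}\|_N\le4,\qquad|\langle h,Wu\rangle_N|\le2\sigma\|h\|_N\sqrt{14\log d/N}\quad\forall h\in\mathcal H.$$

On this event, $(u,\tau_0)$ is feasible for (3.3).

For $k\ne j$, let $g_j=0$ and $g_{-j}=S_{-j,-j}^{-1}e_k$. Then $\|g\|_S^2=g_k\le\sqrt{2M}\|g\|_S$, so $\|g\|_S^2\le2M$. The vector $h=\mathrm{diag}(\gamma)^{-1}Gg$ satisfies $\langle h,W_{*l}\rangle_N=\langle Gg,G_{*l}\rangle_N$, whose mean is $I_{kl}$ for $l\ne j$. By Bernstein's inequality, this $h$ has objective value at most $CM$ in (3.2). Hence

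$$\|h_k\|_N\le C\sqrt M,\qquad\max_{l\ne j}|\langle h_k,W_{*l}\rangle_N-I_{kl}|\le Cb. \tag{B.2}$$

We also assume (G2), and Lemma 4.1(i) for $\widehat V_3(\widehat\Theta^{-1}\widehat u)$. The latter applies because group 3 is independent of $\widehat\Theta^{-1}\widehat u$. A union bound over $j,k,l$ gives total failure probability at most $Cd^{-4}\le d^{-3}$.

**Step 2: the coefficients.** By convexity of the norm,

$$\tau_0-\widehat\tau\le|\langle Wu,W\delta\rangle_N|/\tau_0\le4\lambda\Delta.$$

Optimality in (3.3) then gives

$$\|\widehat u\|_1\le\|u\|_1+\Delta/2,\qquad\widehat\tau\le\tau_0+8\lambda\Delta.$$

Since $|u_k+\delta_k|-|u_k|\ge|\delta_k|-2\min\{|\delta_k|,|u_k|\}$, it follows that $\Delta\le4\sum_k\min\{|\delta_k|,|u_k|\}$.

Let $t=\max\{t_*,\|\delta\|_\infty/\sigma^2\}$. By (B.1) and the definition of $t_*$,

$$\Delta/\sigma^2\le8t\rho(t_*)\le8c_0t/b. \tag{B.3}$$

Both $u$ and $\widehat u$ are feasible, so (B.2) yields

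$$|\delta_k|\le|\langle h_k,W\delta\rangle_N|+Cb\Delta\le\lambda(\widehat\tau+\tau_0)\|h_k\|_N+Cb\Delta\le Cb(\sigma+\Delta).$$

Divide by $\sigma^2$ and use $b/\sigma\le\sqrt2a$. This gives $t\le t_*+Ca+8Cc_0t$. For small enough $c_0$, we conclude that

$$\|\delta\|_\infty/\sigma^2\le Ct_*,\qquad\Delta/\sigma^2\le Ct_*\rho(t_*). \tag{B.4}$$

**Step 3: the normalization.** The constraints with $h=W_{*k}$ give $\|W\delta\|_N^2\le4\lambda(\widehat\tau+\tau_0)\Delta$. With $x=\eta\Delta/\sigma$, (G2) then gives $\|\delta\|_S^2\le C\sigma^2(x+x^2)$.

Since $u^TS\delta=0$, we have $\|\widehat u\|_S^2=\sigma^2+\|\delta\|_S^2$. So $\alpha=\sigma^2/\widehat V_3(\widehat\Theta^{-1}\widehat u)$ lies in $(0,2]$, and

$$|\alpha-1|\le C\eta+C\min\{1,x+x^2\}\le C(\eta+x).$$

Now decompose

$$\widehat\Gamma_{*j}-\Gamma'_{*j}=\alpha\delta/\sigma^2+(\alpha-1)\Gamma'_{*j}.$$

Positive definiteness gives $|\Gamma'_{kj}|\le\sqrt{2M}/\sigma$. So each entry of the last term is at most

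$$C(b/\sigma+b\Delta/\sigma^2)\le Ct_*$$

in magnitude, by (B.3) and (B.4). It is also at most $|\Gamma'_{kj}|$. By (B.1) and (B.4),

$$\|\widehat\Gamma-\Gamma'\|_{\max}\le Ct_*,\qquad\|\widehat\Gamma-\Gamma'\|_1\le Ct_*\rho(t_*).$$

**Step 4: symmetrization.** By construction,

$$|\widetilde\Gamma_{kj}-\Gamma'_{kj}|\le\min\big\{Ct_*,\ |\widehat\Gamma_{kj}-\Gamma'_{kj}|+2|\Gamma'_{kj}|\big\}.$$

Summing over $k$ and using (B.1) shows that both bounds persist for $\widetilde\Gamma$. A symmetric matrix $E$ satisfies $\|E\|_2\le\|E\|_1$ and $\|E\|_{\rm F}^2\le d\|E\|_{\max}\|E\|_1$. This proves (4.1), and the selection claim follows from the max norm bound. ∎

**Best subset regression (Remark 5.3).** Let $q=0$ and $s\eta\le c$. Replace (3.3) by minimizing $\|Wv\|_N$ over $s$-sparse $v$ with $v_j=1$. Then $\|W\delta\|_N^2\le2|\langle Wu,W\delta\rangle_N|$.

Take a union bound over supports of size $2s$. Conditional Gaussianity of $Wu$ gives $\|W\delta\|_N\le C\sigma\eta\sqrt s$, and (G1) gives $\|\delta\|_S\le C\|W\delta\|_N$. Hence $\Delta\le2\sqrt{sM}\|\delta\|_S\le C\sigma sb$ and $|\alpha-1|\le C(\eta+s\eta^2)$.

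The decomposition in Step 3 gives $\|\widehat\Gamma-\Gamma'\|_1\le CsM\eta$. Passing to the nearest symmetric matrix in $\|\cdot\|_1$ at most doubles this error.

### C Proof of Proposition 4.4

After dividing $s$ and $M$ by a constant, it suffices to construct laws in $\mathcal G(q,Cs,CM)$. Put $d_0=\lfloor d/4\rfloor$ and $m=\lfloor\rho(a)\rfloor\in[1,1/\eta]$.

**The prior.** Draw $(S_1,\dots,S_{d_0})$ uniformly among families of $m$-subsets of $\{1,\dots,d_0\}$ that cover no point more than $2m$ times. Independently draw $\omega_j\sim\mathrm{Bernoulli}(1/2)$ and $\kappa_j\sim\mathrm{Unif}[1,2]$. Let $\beta_j=(\eta/8)1_{S_j}$, let $B$ have rows $\omega_j\beta_j$, and set

$$P=\begin{pmatrix}\mathrm{diag}(\kappa)&-B\\-B^T&I\end{pmatrix}.$$

We have $\|B\|_2\le\sqrt2m\eta/8\le1/4$, so $P\succeq\frac34I$.

Take independent $V\sim N(0,P^{-1})$ and $Z\sim N(0,I)$. Observe $X=(Z+V/\sqrt M,\ Z)$, padded with independent standard normals. The variances lie in $[1,7/3]$, and the nontrivial block of the precision matrix is

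$$\begin{pmatrix}MP&-MP\\-MP&MP+I\end{pmatrix}.$$

Since $ma^q\le s$, $ma\le M$ and $M^q\le s$, this law lies in $\mathcal G(q,Cs,CM)$.

**One row cannot be tested.** Fix $j$ and condition on all parameters except $(S_j,\omega_j,\kappa_j)$. Then $S_j$ is uniform among the $m$-subsets of a set of size at least $d_0/2$.

Let $F=P_{-j,-j}$, pad $\beta_j$ with zeros, and put $x=\kappa_j-\omega_j\beta_j^TF^{-1}\beta_j$. The subtracted term is at most $1/12$. So $x\in[1,3/2]$ with probability $1/2$. Given this event, $x$ is independent of $(S_j,\omega_j)$, whose law is unchanged.

Condition on such an $x$. Then $V_j\sim N(0,1/x)$, and $FV_{-j}$ given $V_j$ is $N(\omega_j\beta_jV_j,F)$. This is a noisier version of $N(\omega_j\beta_jV_j,I/2)$.

With probability at least $1-2/n$, the $n$ observations of $V_j$ have sum of squares at most $2n$. Given them, the $\chi^2$ divergence between the cases $\omega_j=1$ and $\omega_j=0$ satisfies

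$$1+\chi^2\le\mathbb E\,d^{|S_j\cap S_j'|/16}\le\exp(2m^2d^{1/16}/d_0)\le5/4.$$

Here $S_j'$ is an independent copy of $S_j$. We compared the hypergeometric moment generating function with the binomial one, and used $m^2\le n\le\sqrt d$. The total variation distance is thus at most $1/4+2/n\le1/3$. Removing the conditioning, any test for $\omega_j$ errs with probability at least $1/6$.

**Conclusion.** Let $|\cdot|$ denote the $\ell_\infty$ norm, the $\ell_2$ norm, or the absolute value of the sum of the entries. Then $|\beta_j|$ is $\eta/8$, $\sqrt m\eta/8$ or $m\eta/8$, respectively.

Let $E$ be the block of $\widehat\Omega-\Omega$ corresponding to $-MB$. By the testing bound, each row satisfies $|E_{j*}|\ge M|\beta_j|/2$ with probability at least $1/6$. So with probability at least $1/12$, at least $d_0/12$ rows do. The three choices of $|\cdot|$ give the max, Frobenius and operator norm bounds, the last through $\|E\|_p\ge\|E\mathbf 1\|_p/\|\mathbf 1\|_p$. ∎

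### D Proof of Lemma 5.1

Let $T$ be a large constant. Put

$$\ell=L/T,\qquad B=\Big\lfloor\frac{\log d}{20\,\ell\log(2T+1)}\Big\rfloor,\qquad\varkappa=\frac{T!}{T^T}.$$

Then $e^{-T}\le\varkappa\le e\sqrt Te^{-T}$, and $B\ge2T^4$ when $C$ is large. We first construct one factor, and then take a tensor product of $\ell$ copies.

**Step 1: one factor.** Draw $\Xi\in\{\pm1\}^{T\times B}$ uniformly, subject to $\|\Xi\Xi^T/B-I\|_2\le1/T$. For an unconstrained sign matrix, $\mathbb E\|\Xi\Xi^T/B-I\|_{\rm F}^2\le T^2/B$. So the constraint holds with probability at least $1/2$.

For nonzero $y\in\{-T,\dots,T\}^B$, let $\phi_y=(y/\|y\|_2)^{\otimes T}$. Let $z$ be supported on the $2^T$ distinct points $y=\Xi^T\varepsilon$, $\varepsilon\in\{\pm1\}^T$, with

$$z_y=\varepsilon_1\cdots\varepsilon_T\,\big(\|y\|_2^2/(BT)\big)^{T/2}.$$

These entries have magnitude in $[1/2,2]$. If $\xi_1,\dots,\xi_T$ are the rows of $\Xi$, the polarization identity gives

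$$R(z)=2^T(BT)^{-T/2}\sum_{\pi}\xi_{\pi(1)}\otimes\cdots\otimes\xi_{\pi(T)},$$

where $\pi$ runs over permutations. For a second matrix $\Xi'$, put $Q=\Xi\Xi'^T/B$. With $\mathrm{per}$ denoting the permanent,

$$\langle R(z),R(z')\rangle=4^T\varkappa\,\mathrm{per}(Q). \tag{D.1}$$

Moreover, $\mathrm{per}(Q)=\langle v,Q^{\otimes T}v\rangle$ for the unit vector $v=T!^{-1/2}\sum_\pi e_{\pi(1)}\otimes\cdots\otimes e_{\pi(T)}$. It follows that

$$\|R(z)\|_2^2\ge4^T\varkappa(1-1/T)^T\ge\tfrac14(4/e)^T,\qquad|\mathrm{per}(Q)|\le(1+1/T)^T\le e.$$

Call the pair $(\Xi,\Xi')$ *good* if $\|Q\|_{\rm F}^2\le\sqrt T$, and *bad* otherwise.

**Step 2: good pairs have a small permanent.** Let $H\succeq0$ be $T\times T$, with $\|H\|_2\le1+1/T$ and $\mathrm{tr}H\le T^{3/4}$. Let $g$ be a circular complex Gaussian vector with covariance $H$, and let $\vartheta=1-2T^{-1/8}$. Wick's formula, the AM–GM inequality and $x^T\le T!\,\vartheta^{-T}e^{\vartheta x}$ give

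$$\mathrm{per}(H)=\mathbb E\prod_i|g_i|^2\le T^{-T}\mathbb E\|g\|_2^{2T}\le\varkappa\,\vartheta^{-T}\det(I-\vartheta H)^{-1}\le\varkappa\,e^{O(T^{7/8})}.$$

The last step uses $-\log(1-x)\le x/(1-x)$ and $1-\vartheta\|H\|_2\ge T^{-1/8}$.

For a good pair, take a singular value decomposition $Q=U\Lambda V^T$. Then $\|\Lambda\|_2\le1+1/T$ and $\mathrm{tr}\Lambda\le\sqrt T\|Q\|_{\rm F}\le T^{3/4}$. By Cauchy–Schwarz,

$$|\mathrm{per}(Q)|^2\le\mathrm{per}(U\Lambda U^T)\,\mathrm{per}(V\Lambda V^T).$$

So (D.1) is at most $(4/e^2)^Te^{O(T^{7/8})}$ in magnitude for a good pair. For any pair, it is at most $(4/e^2)^Te^{O(T)}$.

**Step 3: good pairs share few points.** Let $\Pi,\Pi'$ project onto the row spaces of $\Xi,\Xi'$, and let $k$ be the dimension of their intersection. Since $\Xi^T\Xi/B\succeq\Pi/2$, and likewise for $\Xi'$,

$$\|Q\|_{\rm F}^2\ge\mathrm{tr}(\Pi\Pi')/4\ge k/4.$$

Every shared support point lies in the intersection, and a $k$-dimensional subspace contains at most $2^k$ sign vectors. So $\sum_y|z_yz'_y|\le4\cdot2^{4\sqrt T}$ for a good pair. For any pair, this sum is at most $4\cdot2^T$.

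**Step 4: bad pairs are rare.** Fix $\Xi'$. The matrix $H=\Xi'^T\Xi'/B$ has rank $T$ and norm at most $2$, and $B\|Q\|_{\rm F}^2=\sum_i\xi_i^TH\xi_i$. For a uniform sign vector $\xi$ and a standard Gaussian vector $g$,

$$\mathbb Ee^{\xi^TH\xi/8}=\mathbb Ee^{g^TH^{1/2}\xi/2}\le\det(I-H/4)^{-1/2}\le2^{T/2}.$$

By Markov's inequality, a pair is bad with probability at most $2\cdot2^{T^2/2}e^{-B\sqrt T/8}\le e^{-B\sqrt T/10}$.

**Step 5: the product.** Take tensor products of the vectors $\phi_y$ and of $\ell$ independent copies of $z$. The number of vectors and their dimension are both at most $(2T+1)^{B\ell}\le d^{1/20}$. Since $\ell\le(\log n)/T$, parts (i) and (ii) hold for large $T$.

More than $\ell T^{-1/8}$ of the $\ell$ pairs are bad with probability at most

$$2^\ell\exp(-\ell BT^{3/8}/10)\le d\exp\Big(-\frac{T^{3/8}\log d}{400\log(2T+1)}\Big)\le d^{-\nu'}.$$

Otherwise, multiplying the bounds of Steps 2 and 3 gives (iii) with $\exp(O(LT^{-1/8}))$ in place of $n^\zeta$. This factor is at most $n^\zeta$ for large $T$. ∎

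### E Proof of Theorem 5.2

#### Part (i)

Bisection with the queries $1\{|v^TX|\le\tau\}$ finds $\|v\|_\Sigma$ to relative error $O(\eta)$, using $O(\log(ndM))$ queries. The query $1\{(u^TX)(v^TX)>0\}$ has mean $\frac12+\frac1\pi\arcsin\mathrm{corr}(u^TX,v^TX)$. So we can evaluate $u^T\Sigma v$ within $C\eta\|u\|_\Sigma\|v\|_\Sigma$.

For each $k$, run coordinate descent from zero on $\frac12\|g\|_\Sigma^2-g_k$, which is at least $-2M$. While this objective is nonpositive, $\|g\|_\Sigma\le4\sqrt M$, so the gradient is known entrywise within $C_1b$. If an estimated entry exceeds $2C_1b$ in magnitude, a step of length $C_1b/4$ lowers the objective by at least $(C_1b)^2/8$. After $O(n)$ steps we obtain $g^{(k)}$ with

$$\|g^{(k)}\|_\Sigma\le4\sqrt M,\qquad\|\Sigma g^{(k)}-e_k\|_\infty\le3C_1b.$$

For any vector $v$,

$$v_k+g^{(k)}_j-g^{(k)T}\Sigma v-\Omega_{kj}=(e_k-\Sigma g^{(k)})^T(v-\Omega_{*j}).$$

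Also $\|v\|_\Sigma\le2\sqrt M+2\|v-\Omega_{*j}\|_1$. So from $v$ we can evaluate every $\Omega_{kj}$ within $C(a+b\|v-\Omega_{*j}\|_1)$.

Suppose all entries are known within $t\ge t_*$. Hard thresholding at $2t$ leaves errors of at most $3\min\{t,|\Omega_{kj}|\}$, so the resulting column $v$ has $\|v-\Omega_{*j}\|_1\le12t\rho(t)\le12c_0t/b$. For small $c_0$, the next evaluation has accuracy $Ca+t/2$.

Starting from the zero matrix, $O(\log n)$ rounds reach accuracy $Ct_*$. Averaging with the transpose and thresholding once more gives (4.1). ∎

#### Part (ii)

Since $t_*>a$ and $\rho$ is continuous, $\rho(t_*)=c_0/b$.

Put $\zeta=\epsilon/20$ and $\nu'=2\nu+5$, and take $T$ from Lemma 5.1. Let $L$ be the largest multiple of $T$ with $(e/2)^{2L}\le M$. Then $L>0$, and $e^L\le n^{0.49}$ because $M\le n^{3/10}$. Set

$$M_0=Mn^{-\zeta},\qquad D=\lfloor\tfrac12\log_2d\rfloor.$$

Taking $C$ large makes the constants and fixed powers of $D$ below smaller than any required power of $n$.

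**Step 1: realizing the vectors $\phi_y$ with a sparse precision matrix.** Pad the $\phi_y$ with zeros so that their dimension is a power of two.

For each coordinate $\alpha$, take an independent centered Gaussian field $\psi^\alpha$ on the hypercube $\{0,1\}^D$. Its precision matrix is $M_0\mathcal L+2^{-D}I$, where $\mathcal L$ is the graph Laplacian. The spectral gap of $\mathcal L$ is $2$, so the covariance is

$$\mathbf 1\mathbf 1^T+E,\qquad0\preceq E\preceq I/(2M_0).$$

Assign distinct vertices $v_y$ to the indices $y$ uniformly at random. Each row of $E$ has $\ell_2$ norm at most one, so $\mathbb E\sum_{y\ne y'}E_{v_yv_{y'}}^2\le d^{1/10}/(2^D-1)$. Fix an assignment for which this sum is at most $d^{-1/3}$.

For each $y$, build a complete binary tree whose leaf $\alpha$ carries $\mathrm{sign}(\phi_{y\alpha})\psi^\alpha_{v_y}$. Give each node a weight equal to the $\ell_2$ norm of $\phi_y$ over the leaves below it. Each internal node is a new variable. It equals the sum of its two children, each multiplied by the ratio of the child's weight to its own (with $0/0=0$), plus independent $N(0,1/M_0)$ noise.

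The root is $F_y=\sum_\alpha\phi_{y\alpha}\psi^\alpha_{v_y}$ plus private noise of variance at most $D/M_0$. Therefore

$$\mathrm{Cov}(F_y,F_{y'})=\langle\phi_y,\phi_{y'}\rangle+E'_{yy'}.$$

Here $E'\succeq0$ by the Schur product theorem. Its diagonal entries are at most $2D/M_0$, and its off-diagonal part has Frobenius norm at most $d^{-1/6}$.

The fields and trees together have at most $d^{3/5}$ variables. All variances are at most $D+2$, and $\mathrm{Var}(F_y)\ge1$. Each variable occurs in at most two tree equations. So every column of the joint precision matrix has at most $D+5$ nonzero entries and $\ell_1$ norm $O(DM_0)$.

We have $1/M_0\le n^\zeta(4/e^2)^L$. On the event in Lemma 5.1(iii), it follows that

$$|\mathrm{Cov}(z^TF,z'^TF)|\le n^\zeta(4/e^2)^L+\frac{2Dn^\zeta}{M_0}+d^{-1/6}2^Ln^{2\zeta}\le n^{3\zeta}(4/e^2)^L.$$

Since $E'\succeq0$, Lemma 5.1(ii) bounds the variances from below. Hence

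$$|\mathrm{corr}(z^TF,z'^TF)|\le n^{4\zeta}e^{-L}. \tag{E.1}$$

**Step 2: the null and the alternatives.** Take $d_1=\lfloor d^{2/5}\rfloor$ independent copies of this model. Standardize all variables, and pad to dimension $d$ with independent standard normals. Call the resulting law $P_0$, with covariance $\Sigma_0$ and precision $\Omega_0$.

The columns of $\Omega_0$ have at most $D+5$ nonzero entries and $\ell_1$ norm $O(D^2Mn^{-\zeta})$. Hence $\Omega_0\in\mathcal U_q(s/2,M/2)$. For $q>0$ this uses $s\ge M^q$, and for $q=0$ it uses $s\ge c_0/b\ge n^{1/3}$.

Let $k_1=\lfloor n^{1/2-\zeta}e^{-L}\rfloor\ge2$. Draw a uniform set $S$ of $k_1$ copies, and an independent $z$. Define $w$ by

$$w^TX=\sum_{i\in S}z^TF^{(i)}.$$

It has $k=k_12^L$ nonzero entries, with magnitudes in $[n^{-\zeta},n^\zeta\sqrt{D+2}]$. The choice of $L$ gives

$$\tfrac12n^{-\zeta}\sqrt{n/M}\le k\le(e/2)^Tn^{-\zeta}\sqrt{n/M},\qquad\text{so}\qquad\tfrac12n^{-\zeta}\rho(t_*)\le k\le\tfrac12\rho(t_*).$$

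Let $P_w$ be the centered Gaussian law with precision matrix

$$\Omega_w=\Omega_0+t_*ww^T/\|w\|_\infty^2.$$

Since $kt_*^q\le s/2$ and $kt_*\le M/2$, we have $\Omega_w\in\mathcal U_q(s,M)$. The covariance of $P_w$ is

$$\Sigma_0-\beta_w\frac{\Sigma_0ww^T\Sigma_0}{w^T\Sigma_0w},\qquad\beta_w=\frac{x}{1+x},\qquad x=\frac{t_*\,w^T\Sigma_0w}{\|w\|_\infty^2}\le t_*k^2\le n.$$

Under $P_0$, each coordinate has squared correlation at most $1/k_1$ with $w^TX$. So the variances under $P_w$ lie in $[1/2,1]$. Passing to the inverse correlation matrix can then only shrink entries, and $P_w\in\mathcal G(q,s,M)$.

For $p=1,2$, the separation is

$$\|\Omega_w-\Omega_0\|_{\max}=t_*,\qquad\|\Omega_w-\Omega_0\|_p\ge\frac{t_*k\,n^{-4\zeta}}{D+2}\ge2n^{-\epsilon}t_*\rho(t_*). \tag{E.2}$$

**Step 3: the alternatives are nearly uncorrelated.** Let $w'$ be an independent copy of $w$. Let $\varrho$ be the correlation of $w^TX$ and $w'^TX$ under $P_0$. It equals $|S\cap S'|/k_1$ times the correlation in (E.1).

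For integers $i\ge1$, we have $\mathbb P(|S\cap S'|\ge i)\le(k_1^2/d_1)^i\le d^{-i/4}$. Take $i=\lceil4\nu'\rceil$ and put $n'=n^{1-\epsilon}$. Outside an event of probability $2d^{-\nu'}\le d^{-2\nu-4}$,

$$\varrho^2\le(i\,n^{4\zeta}e^{-L}/k_1)^2\le n^{-1+11\zeta}\le1/(4n').$$

A Gaussian integral gives

$$\chi(w,w'):=\mathbb E_0\Big[\frac{dP_w}{dP_0}\frac{dP_{w'}}{dP_0}\Big]-1=(1-\beta_w\beta_{w'}\varrho^2)^{-1/2}-1.$$

Thus $0\le\chi\le n$ always, and $\chi\le1/(4n')$ outside the exceptional event.

**Step 4: queries are uninformative.** We follow the argument of Feldman et al. (2017). Fix a query $f$ with means $\pi_0$ under $P_0$ and $\pi_w$ under $P_w$. If $\pi_0$ is not a valid answer under $P_w$, then

$$\mathrm{Var}_0(f)\le\pi_0(1-\pi_0)\le\pi_w(1-\pi_w)+|\pi_w-\pi_0|<2n'(\pi_w-\pi_0)^2.$$

Let $\mathcal A$ be the set of such $w$ with $\pi_w>\pi_0$, and suppose it has prior mass $m>0$. Then $\mathrm{Var}_0(f)>0$, since all the laws are mutually absolutely continuous. Average $\pi_w-\pi_0=\mathrm{Cov}_0(f,dP_w/dP_0)$ over $\mathcal A$ and apply Cauchy–Schwarz:

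$$\frac1{2n'}\le\mathbb E[\chi(w,w')\mid w,w'\in\mathcal A]\le\frac1{4n'}+\frac{n\,d^{-2\nu-4}}{m^2}.$$

So $m\le2nd^{-\nu-2}$. The same bound holds for the set with $\pi_w<\pi_0$.

Let the oracle answer $\pi_0$ whenever that is valid, and the true mean otherwise. Fix the algorithm's random bits and run it under $P_0$. By a union bound over its $d^\nu$ queries, it produces the same output under $P_w$, except for a set of $w$ of mass at most $4n/d^2$.

In each norm, this output is at least half the distance in (E.2) away from $\Omega_0$ or from $\Omega_w$. The error probability under $P_0$ and the average error probability under $P_w$ therefore sum to at least $1-4n/d^2$. One of them is at least $1/3$. ∎

## References

Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

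Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Diakonikolas, I., Tzamos, C. and Kane, D. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*; arXiv:2212.03008.

Fang, K.-T., Kotz, S. and Ng, K. (1990). *Symmetric Multivariate and Related Distributions*. Chapman & Hall.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

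Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.

Gautier, E. and Tsybakov, A. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory* 57.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

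Lu, Z. and Feng, L. (2025). Robust sparse precision matrix estimation and its applications. arXiv:2503.03575.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *JMLR* 14.

Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

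Zhao, T. and Liu, H. (2013). Sparse precision matrix estimation with calibration. *NIPS*.

Zhao, T. and Liu, H. (2014). Calibrated precision matrix estimation for high-dimensional elliptical distributions. *IEEE Trans. Inform. Theory* 60.
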